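\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\sffamily Parallel Random Block-Coordinate Forward-Backward Algorithm:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
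\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Salzo and Villa
for the forward-backward algorithm with random parallel block updates.
The theorem is obtained in full: in separable Hilbert spaces, for arbitrary sampling
and the whole range of stepsizes, we prove the explicit $O(1/n)$ bound, the rate $o(1/n)$,
and almost sure weak convergence of the iterates.
We read an iteration as an approximate subgradient step, whose two error terms are also
the two terms of its guaranteed expected descent. This gives a single inequality,
and all the conclusions are read off the resulting supermartingales.
The same computation yields the linear rates under strong convexity and under an error bound.
\end{abstract}

\section{Introduction and problem setting}

When a convex problem has too many variables for a full gradient step to be affordable,
a common remedy is to update a few randomly chosen blocks of variables at a time
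\cite{Nes12,Ric16}. Salzo and Villa \cite{SV} proved a convergence theorem for this method
which allows any sampling of the blocks and long blockwise stepsizes, and which concerns
the iterates as well as the function values. Our purpose is to derive that theorem
from one elementary inequality.

Let $H_1,\dots,H_m$ be separable real Hilbert spaces and let $H=\bigoplus_{i=1}^m H_i$.
The problem is
\begin{equation}
\label{eq:problem}
\underset{x\in H}{\text{minimize}}\;\; F(x):=f(x)+h(x),\qquad h(x)=\sum_{i=1}^m h_i(x_i),
\end{equation}
and the blocks are selected by a random vector $\varepsilon\in\{0,1\}^m$.
The standing hypotheses are:
\begin{enumerate}
\item[H1] $f$ is a real-valued, differentiable, convex function on $H$;
\item[H2] each $h_i\colon H_i\to\left]-\infty,+\infty\right]$ is a proper lower semicontinuous convex function;
\item[H3] each block has a probability $p_i:=\PP(\varepsilon_i=1)>0$ of being selected.
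\end{enumerate}
(The further requirement $\PP(\varepsilon=0)=0$ of \cite{SV} will not be needed.)

\begin{algorithm}
\label{algo}
Fix stepsizes $\gamma_1,\dots,\gamma_m>0$ and a point $x^0\in\dom h$. Draw
$\varepsilon^0,\varepsilon^1,\dots$ independently from the law of $\varepsilon$, and set
\begin{equation*}
x_i^{n+1}=
\begin{cases}
\prox_{\gamma_i h_i}\big(x_i^n-\gamma_i\nabla_i f(x^n)\big)&\text{if }\varepsilon_i^n=1,\\
x_i^n&\text{if }\varepsilon_i^n=0.
\end{cases}
\end{equation*}
\end{algorithm}

Smoothness enters through the \emph{expected separable overapproximation} inequality
\cite{Ric16}. Writing $\varepsilon\odot v=(\varepsilon_iv_i)_{1\le i\le m}$, we ask for
constants $\nu_1,\dots,\nu_m>0$ such that
\begin{enumerate}
\item[S1] $\displaystyle(\forall\,x,v\in H)\quad
\EE[f(x+\varepsilon\odot v)]\le f(x)+\sum_{i=1}^m p_i\Big(\ip{\nabla_if(x),v_i}+\frac{\nu_i}{2}\norm{v_i}^2\Big)$.
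\end{enumerate}
The only restriction on the stepsizes is $\gamma_i<2/\nu_i$ for all $i$, that is,
\begin{equation}
\label{eq:steps}
\delta:=\max_{1\le i\le m}\gamma_i\nu_i<2.
\end{equation}

\subsection{Main contributions and comparison to previous work}

Under H1--H3, S1, and \eqref{eq:steps} we obtain the results below.
\begin{itemize}
\item A short proof of the main theorem of Salzo and Villa \cite[Theorem~4.9]{SV}.
It states that $\EE[F(x^n)]\to\inf F$ in all cases and that, when $F$ has minimizers,
the error obeys an explicit $O(1/n)$ bound and is $o(1/n)$, while $x^n$ converges weakly
to a random minimizer almost surely. The whole argument consists of
Proposition~\ref{p:key} and Theorem~\ref{t:main}. It also gives the rate $o(1/n)$
along almost every trajectory.
\item Short derivations, from the same computation, of the linear rates in
\cite[Theorems~4.10, 4.16, and 4.19]{SV}, with the same constants.
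See Theorems~\ref{t:strong} and~\ref{t:eb}.
\end{itemize}

The proof of the main theorem in \cite{SV} rests on nine auxiliary results and on the
stochastic quasi-Fej\'er theorem of \cite{Com15}. The later asynchronous extension
\cite{Tra23} takes the same route, and we know of no other proof of the full statement.
Our simplifications, and the sources of the ingredients, are as follows.

1) \emph{The one-step inequality.} The case $t=\kappa$ of Proposition~\ref{p:key} is
\cite[Proposition~4.6(iii)]{SV} with zero moduli of strong convexity, and the case
$t>\kappa$ could be had by adding the descent estimate given there. Earlier versions are in
\cite{LuX15} and \cite[Lemma~6]{Tap18}, for uniform sampling and $\gamma_i=1/\nu_i$, and in
the proof of \cite[Theorem~6]{Lee19}, which gives the rate $o(1/n)$ in mean for serial
nonuniform sampling and $\gamma_i\le1/\nu_i$. Those versions do not cover longer steps or
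the convergence of the iterates. What we contribute is the derivation: two nonnegative
quantities per block reduce the general case to checking the signs of their coefficients.
One of them comes from the classical transportation formula for subgradients
\cite[Chapter~XI]{Hir93}. The idea of treating proximal methods as approximate subgradient
methods is found in \cite{Cor93}.

2) \emph{The passage to the limit.} We let the weight of the objective in the potential
grow with $n$. The mere boundedness of the potential then forces the weak cluster points to
be minimizers. Thus we need no sequence of vanishing subgradients, no Lipschitz continuity
of $\nabla f$, and no quasi-Fej\'er theory. Growing weights are a standard way to prove rates
\cite{Ban19}, for coordinate methods too \cite{Tay19}. Subtracting the potentials at two
minimizers is Opial's argument \cite{Opi67}, recently applied to time-dependent energies of
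accelerated methods in \cite{Jan25,Bot25,Sal25}. The use of a countable dense set of minimizers
is taken from \cite{Com15}.

3) \emph{The rate $o(1/n)$.} We conclude by comparison with the harmonic series, as in
\cite[Lemma~1]{Lee19} and \cite[Theorem~1.4]{Com26}. The almost sure rate is not stated in
\cite{SV}, but it could also be deduced from the estimates there and the theorem of \cite{Com26}.

Section~\ref{sec:notation} lists the textbook facts that we use. Section~\ref{sec:analysis}
contains the proof of the main theorem, a comparison with the original proof, and the linear rates.

\section{Notation and background}
\label{sec:notation}

\paragraph{Notation.}
We put $F_*=\inf F\in\left[-\infty,+\infty\right[$, $S_*=\argmin F$, and $p_{\min}=\min_ip_i$.
Besides the scalar product of $H$ we use the equivalent ones
\begin{equation*}
\ip{x,y}_W=\sum_{i=1}^m\frac{\ip{x_i,y_i}}{\gamma_ip_i},\qquad
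\ip{x,y}_{\Gamma^{-1}}=\sum_{i=1}^m\frac{\ip{x_i,y_i}}{\gamma_i},
\end{equation*}
and we mark the associated norms and distances with the same subscripts. The second is needed
only for the linear rates. A weak cluster point of a sequence is the weak limit of a subsequence.

\begin{fact}[\cite{Bau17}]
\label{f:convex}
Let $\varphi$ be a proper lower semicontinuous convex function on a real Hilbert space,
and let $\gamma>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{f:prox} The point $\bar y=\prox_{\gamma\varphi}(y)$, which minimizes
$\gamma\varphi+\frac12\norm{\cdot-y}^2$, lies in $\dom\varphi$ and satisfies
$(y-\bar y)/\gamma\in\partial\varphi(\bar y)$.
\item\label{f:lsc} If $y_n\rightharpoonup y$, then $\varphi(y)\le\liminf_n\varphi(y_n)$.
\item\label{f:weak} A bounded sequence in the space has a weak cluster point, and it
converges weakly if it has only one.
\end{enumerate}
\end{fact}

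\begin{fact}[Doob; see \cite{Dur10}]
\label{f:doob}
A nonnegative supermartingale converges almost surely to a finite limit.
\end{fact}

\section{Convergence analysis}
\label{sec:analysis}

From now on H1--H3, S1, and \eqref{eq:steps} are in force. One step of
Algorithm~\ref{algo} from a deterministic point $x\in\dom F$ leads to the random point $x^+$, where
\begin{equation*}
\bar x_i=\prox_{\gamma_ih_i}\big(x_i-\gamma_i\nabla_if(x)\big),\qquad
x^+=x+\varepsilon\odot(\bar x-x)\in\dom F.
\end{equation*}
The block $x_i^+$ equals $\bar x_i$ with probability $p_i$, and $x_i$ otherwise.
So, for any $\varphi_i\colon\dom h_i\to\R$,
\begin{equation}
\label{eq:block}
\EE[\varphi_i(x_i^+)]-\varphi_i(x_i)=p_i\big(\varphi_i(\bar x_i)-\varphi_i(x_i)\big).
\end{equation}
Let $\mathfrak X_n=\sigma(\varepsilon^0,\dots,\varepsilon^{n-1})$. The iterate $x^n$ is
$\mathfrak X_n$-measurable and takes finitely many values, all in $\dom F$, so its real
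functions are integrable. Conditionally on $\mathfrak X_n$, the iterate $x^{n+1}$ is
distributed as $x^+$ with $x=x^n$. Hence estimates for $x^+$ are conditional estimates for $x^{n+1}$.

\subsection{A one-step inequality}

For $x,z\in\dom F$ and $t\ge0$ define
\begin{equation}
\label{eq:V}
V_t(x,z)=\frac12\norm{x-z}_W^2+t\big(F(x)-F(z)\big),\qquad
\kappa=\frac{\max\{1,(2-\delta)^{-1}\}}{p_{\min}}\ge1.
\end{equation}

\begin{proposition}
\label{p:key}
For all $x,z\in\dom F$ and all $t\ge\kappa$,
\begin{equation}
\label{eq:key}
\EE[V_t(x^+,z)]\le V_{t-1}(x,z).
\end{equation}
\end{proposition}

\begin{proof}
Write $\bar x_i=x_i-\gamma_ig_i$. By Fact~\ref{f:convex}\ref{f:prox},
$u_i:=g_i-\nabla_if(x)\in\partial h_i(\bar x_i)$. Hence the numbers
\begin{equation*}
r_i=h_i(x_i)-h_i(\bar x_i)-\ip{u_i,x_i-\bar x_i}\qquad\text{and}\qquad
q_i=\frac{\gamma_i}{2}\norm{g_i}^2
\end{equation*}
are nonnegative. Let $r=\sum_ir_i$ and $q=\sum_iq_i$.

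First, $h_i(z_i)\ge h_i(\bar x_i)+\ip{u_i,z_i-\bar x_i}=h_i(x_i)+\ip{u_i,z_i-x_i}-r_i$.
Summing over $i$ and adding $f(z)\ge f(x)+\ip{\nabla f(x),z-x}$, we see that $g$ is a
subgradient of $F$ at $x$ up to the error $r$:
\begin{equation}
\label{eq:A}
F(z)\ge F(x)+\ip{g,z-x}-r.
\end{equation}
Second, we apply \eqref{eq:block} to $\varphi_i=\norm{\cdot-z_i}^2/(2\gamma_ip_i)$,
expand $\norm{x_i-z_i-\gamma_ig_i}^2$, and sum:
\begin{equation}
\label{eq:B}
\frac12\EE\big[\norm{x^+-z}_W^2\big]-\frac12\norm{x-z}_W^2=\ip{g,z-x}+q.
\end{equation}
Third, S1 with $v=\bar x-x$ and \eqref{eq:block} with $\varphi_i=h_i$ give
\begin{align}
\EE[F(x^+)]-F(x)
&\le\sum_{i=1}^mp_i\Big(
\underbrace{h_i(\bar x_i)-h_i(x_i)+\ip{\nabla_if(x),\bar x_i-x_i}}_{=\,-r_i+\ip{g_i,\bar x_i-x_i}\,=\,-r_i-2q_i}
+\underbrace{\frac{\nu_i}{2}\norm{\bar x_i-x_i}^2}_{=\,\gamma_i\nu_iq_i}\Big)\nonumber\\
&\le-p_{\min}\big(r+(2-\delta)q\big).\label{eq:C}
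\end{align}
Using \eqref{eq:B}, and then \eqref{eq:A} and \eqref{eq:C}, we obtain
\begin{align}
\EE[V_t(x^+,z)]-V_{t-1}(x,z)
&=\ip{g,z-x}+F(x)-F(z)+q+t\big(\EE[F(x^+)]-F(x)\big)\nonumber\\
&\le(1-tp_{\min})\,r+\big(1-tp_{\min}(2-\delta)\big)\,q.\label{eq:signs}
\end{align}
Both coefficients are nonpositive when $t\ge\kappa$.
\end{proof}

\subsection{Convergence under convexity assumptions}

The next statement contains \cite[Theorem~4.9]{SV}, in which the bound \eqref{eq:rate}
appears with the denominator $n$ in place of $n+\kappa-1\ge n$.

\begin{theorem}
\label{t:main}
Assume {\rm H1--H3}, {\rm S1}, and \eqref{eq:steps}. Let $(x^n)_{n\in\N}$ be the iterates of
Algorithm~\ref{algo} and let $\kappa$ be given by \eqref{eq:V}.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{t:i} $\EE[F(x^n)]\to F_*$, whether or not $F_*$ is finite or attained.
\item\label{t:ii} If $S_*\ne\varnothing$, then for every $n\ge1$
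\begin{equation}
\label{eq:rate}
\EE[F(x^n)]-F_*\le\frac{1}{n+\kappa-1}
\bigg[\frac{\dist_W^2(x^0,S_*)}{2}+(\kappa-1)\big(F(x^0)-F_*\big)\bigg].
\end{equation}
\item\label{t:iii} If $S_*\ne\varnothing$, then $\EE[F(x^n)]-F_*=o(1/n)$, and
$F(x^n)-F_*=o(1/n)$ almost surely.
\item\label{t:iv} If $S_*\ne\varnothing$, then $x^n\rightharpoonup x_*$ almost surely, for some
$S_*$-valued random variable $x_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in\dom F$. By \eqref{eq:key} with $t=n+\kappa$, the sequence
\begin{equation*}
M_n(z)=\frac12\norm{x^n-z}_W^2+(n+\kappa-1)\big(F(x^n)-F(z)\big)
\end{equation*}
is a supermartingale for $(\mathfrak X_n)_{n\in\N}$. It is nonnegative if $z\in S_*$.

\ref{t:i} and \ref{t:ii}: We have
\begin{equation*}
(n+\kappa-1)\big(\EE[F(x^n)]-F(z)\big)\le\EE[M_n(z)]\le M_0(z).
\end{equation*}
Thus $\limsup_n\EE[F(x^n)]\le F(z)$ for all $z\in\dom F$, which proves \ref{t:i}.
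Taking the infimum of $M_0(z)$ over $z\in S_*$ proves \ref{t:ii}.

\ref{t:iii}: Fix $z\in S_*$ and put $\Delta_n=F(x^n)-F_*\ge0$ and $N_n=V_\kappa(x^n,z)\ge0$.
With $t=\kappa$, inequality \eqref{eq:key} reads
$\EE[N_{n+1}\mid\mathfrak X_n]\le N_n-\Delta_n$. Therefore $\sum_n\EE[\Delta_n]\le N_0$, and so
$\sum_n\Delta_n<+\infty$ almost surely. Now
\begin{equation*}
(n-1)\Delta_n=M_n(z)-N_n
\end{equation*}
is a difference of nonnegative supermartingales. Hence its mean converges and, by
Fact~\ref{f:doob}, it converges almost surely. Both limits are zero: since $\sum_n1/n=+\infty$,
a positive limit would contradict summability.

\ref{t:iv}: Let $Z$ be a countable dense subset of $S_*$. By Fact~\ref{f:doob} there is an
event $\Omega_0$ of probability one on which $M_n(z)$ converges for all $z\in Z$.
Fix an outcome in $\Omega_0$. For $z\in Z$, the two terms of $M_n(z)$ are nonnegative, hence
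bounded. So $(x^n)_{n\in\N}$ is bounded and $F(x^n)\to F_*$. Let $y$ and $y'$ be weak cluster
points of $(x^n)_{n\in\N}$. They lie in $S_*$ by Fact~\ref{f:convex}\ref{f:lsc}.
For $z,z'\in Z$, the sequence
\begin{equation*}
M_n(z')-M_n(z)=\ip{x^n,z-z'}_W+\frac12\norm{z'}_W^2-\frac12\norm{z}_W^2
\end{equation*}
converges, so that $\ip{y-y',z-z'}_W=0$. Letting $z\to y$ and $z'\to y'$ in $Z$ gives $y=y'$.
By Fact~\ref{f:convex}\ref{f:weak}, $x^n$ converges weakly to a point $x_*\in S_*$.
Outside $\Omega_0$, let $x_*$ be a fixed element of $S_*$. On $\Omega_0$ the coordinates of
$x_*$ in a countable orthonormal basis are the limits of those of $x^n$, so $x_*$ is measurable.
\end{proof}

\paragraph{Discussion.}
The proof of the main theorem is now complete, and it has used only Facts~\ref{f:convex}
and~\ref{f:doob}. We compare it with the original, one task at a time.

\begin{description}[font=\normalfont\itshape,leftmargin=0cm]
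\item[Arbitrary sampling and long steps.]
In \cite{SV} the one-step estimate is built in Lemma~4.3 and Propositions~4.4--4.6.
Unequal probabilities are handled by splitting off terms weighted by $1/p_{\min}-1/p_i$.
Long steps leave a term $(\delta-1)\norm{\bar x-x}^2_{\Gamma^{-1}}$, which is removed by
using the estimate a second time, at $z=x$, and substituting back. Here neither operation
is needed. The errors in \eqref{eq:A} and \eqref{eq:B} are $r$ and $q$, the descent in
\eqref{eq:C} is a positive combination of $r$ and $q$, and $\kappa$ is the least
$t$ that makes both coefficients in \eqref{eq:signs} nonpositive.

\item[Optimality of the cluster points.]
In \cite{SV} one first deduces from S1 that $\nabla f$ is globally Lipschitz continuous
(Theorem~3.1(iv), Proposition~A.1, Corollary~A.2). One then constructs subgradients of $F$
at auxiliary points, shows that they vanish almost surely (Proposition~4.8), and invokes
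the weak-strong closedness of $\partial F$. All of this is replaced by the observation that
$F(x^n)\to F_*$ when $M_n(z)$ is bounded.

\item[Rates and convergence of the whole sequence.]
In \cite{SV} these come from an abstract principle with summable random errors (Theorem~4.1),
which calls on \cite[Proposition~2.3]{Com15} and, through it, on the Robbins--Siegmund theorem.
Here there are no error terms to sum, since $M_n(z)$ is a true supermartingale. Its initial
value, minimized over $S_*$, is the constant in \eqref{eq:rate}.
\end{description}

\subsection{Linear convergence under strong convexity and error bound conditions}

Nothing in this section is needed for Theorem~\ref{t:main}. It shows that
\eqref{eq:A}--\eqref{eq:C} also suffice for the other convergence theorems of \cite{SV}.
We keep the notation of the proof of Proposition~\ref{p:key} and note that
\begin{equation*}
q=\frac12\norm{x-\bar x}_{\Gamma^{-1}}^2,\qquad
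\ip{g,\cdot}=\ip{x-\bar x,\cdot}_{\Gamma^{-1}}.
\end{equation*}
The first result is \cite[Theorem~4.10]{SV}, where the minimum defining $\lambda$ is written
out by cases. It is proved in Appendix~\ref{sec:app}.

\begin{theorem}
\label{t:strong}
In the setting of Theorem~\ref{t:main}, let $f$ and $h$ have moduli of strong convexity
$\mu\ge0$ and $\sigma\ge0$ for $\norm{\cdot}_{\Gamma^{-1}}$, with $\mu+\sigma>0$, and let $z$
be the minimizer of $F$. Put
\begin{equation*}
b=\max\Big\{1,\frac{1+\sigma}{2-\delta+\sigma}\Big\},\qquad
\lambda=\min\Big\{\frac1b,\frac{2(\mu+\sigma)}{1+\sigma+b(\mu+\sigma)}\Big\}.
\end{equation*}
Then, for all $n\in\N$,
\begin{equation*}
\EE[F(x^n)]-F_*\le(1-p_{\min}\lambda)^n
\Big(\frac{p_{\min}(1+\sigma)}{2b}\norm{x^0-z}_W^2+F(x^0)-F_*\Big).
\end{equation*}
\end{theorem}

The second result covers \cite[Theorems~4.16 and 4.19]{SV}. It applies both to
Algorithm~\ref{algo} and to its \emph{monotone variant}, in which a step that would increase
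$F$ is rejected. For the variant one may take $X=\{F\le F(x^0)\}$ below.

\begin{theorem}
\label{t:eb}
Assume {\rm H1--H3}, {\rm S1}, \eqref{eq:steps}, and $S_*\ne\varnothing$. Let $(x^n)_{n\in\N}$
be the iterates of Algorithm~\ref{algo} or of its monotone variant. Suppose that they stay
almost surely in a set $X$ on which, for some $c>0$,
\begin{equation*}
\dist_{\Gamma^{-1}}(x,S_*)\le c\,\norm{x-\bar x}_{\Gamma^{-1}}.
\end{equation*}
Put $\rho=1-p_{\min}\min\{1,(2-\delta)/(2c)\}$. Then
$\EE[F(x^n)]-F_*\le\rho^n(F(x^0)-F_*)$ for all $n\in\N$. Moreover, almost surely $x^n$
converges strongly to an $S_*$-valued random variable $x_*$, and
$\EE[\norm{x^n-x_*}_W]=O(\rho^{n/2})$.
\end{theorem}

\begin{proof}
Let $x\in X\cap\dom F$ and $\Delta=F(x)-F_*$. Applying the Cauchy--Schwarz inequality in
\eqref{eq:A} and minimizing over $z\in S_*$, we get
\begin{equation*}
\Delta\le r+\norm{x-\bar x}_{\Gamma^{-1}}\dist_{\Gamma^{-1}}(x,S_*)\le r+2cq.
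\end{equation*}
Hence $p_{\min}(r+(2-\delta)q)\ge(1-\rho)\Delta$. Now \eqref{eq:C}, and \eqref{eq:key} with
$z=x$ and $t=\kappa$, give respectively
\begin{equation*}
\EE[F(x^+)]-F_*\le\rho\Delta\qquad\text{and}\qquad\EE\big[\norm{x^+-x}_W^2\big]\le2\kappa\Delta.
\end{equation*}
Replacing $x^+$ by $x$ when $F(x^+)>F(x)$ can only decrease the two left-hand sides.
So, for either algorithm, $\Delta_n=F(x^n)-F_*$ satisfies $\EE[\Delta_n]\le\rho^n\Delta_0$,
and Jensen's inequality yields
\begin{equation*}
\EE\Big[\sum_{k\ge n}\norm{x^{k+1}-x^k}_W\Big]\le\sqrt{2\kappa\Delta_0}\,\frac{\rho^{n/2}}{1-\rho^{1/2}}.
\end{equation*}
Almost every trajectory therefore has finite length and a strong limit $x_*$, and the
right-hand side bounds $\EE[\norm{x^n-x_*}_W]$. Finally $\sum_n\EE[\Delta_n]<+\infty$, so almost
surely $\Delta_n\to0$ and, by lower semicontinuity, $x_*\in S_*$.
\end{proof}

\appendix

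\section{Additional proofs}
\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{t:strong}]
Let $x\in\dom F$ and set
\begin{equation*}
\alpha=\mu+\sigma,\quad t=\frac{b}{p_{\min}(1+\sigma)},\quad\Delta=F(x)-F_*,\quad
s=\frac12\norm{x-z}_{\Gamma^{-1}}^2,\quad A=\ip{g,z-x}+q.
\end{equation*}
Then $\frac12\norm{\bar x-z}_{\Gamma^{-1}}^2=s+A$. Inequality \eqref{eq:A} came from the
subgradient inequalities for $f$ at $x$ and for $h$ at $\bar x$, so strong convexity adds
$\mu s+\sigma(s+A)$ to its right-hand side. It also gives $r\ge\sigma q$. Thus
\begin{equation*}
(1+\sigma)A+\Delta+\alpha s\le r+q=(r-\sigma q)+(1+\sigma)q\le b\big(r+(2-\delta)q\big).
\end{equation*}
By \eqref{eq:C}, the last member is at most $(1+\sigma)\,t\,(F(x)-\EE[F(x^+)])$.
In view of \eqref{eq:B}, this means that
\begin{equation*}
(1+\sigma)\big(\EE[V_t(x^+,z)]-V_t(x,z)\big)\le-(\Delta+\alpha s).
\end{equation*}
Since $z$ minimizes the $\alpha$-strongly convex function $F$, we have $\Delta\ge\alpha s$.
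Also $s\ge\frac{p_{\min}}{2}\norm{x-z}_W^2$. By the definition of $\lambda$,
\begin{align*}
\Delta+\alpha s=(\Delta-\alpha s)+2\alpha s
&\ge\lambda\big(b(\Delta-\alpha s)+(1+\sigma+b\alpha)s\big)\\
&=\lambda\big(b\Delta+(1+\sigma)s\big)\ge\lambda p_{\min}(1+\sigma)V_t(x,z).
\end{align*}
Hence $\EE[V_t(x^+,z)]\le(1-p_{\min}\lambda)V_t(x,z)$. Iterating, we find
\begin{equation*}
t\big(\EE[F(x^n)]-F_*\big)\le\EE[V_t(x^n,z)]\le(1-p_{\min}\lambda)^nV_t(x^0,z),
\end{equation*}
and it remains to divide by $t$.
\end{proof}

\end{document}
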